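\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.25in]{geometry}

\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Closed forms for the expected value of EMD]{Closed forms for the expected value of the generalized earth mover's distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

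\begin{abstract}
Let $\cE(n,d)$ be the expected earth mover's distance (EMD) among $d$ uniformly random probability distributions on $[n]=\{1,\dots,n\}$. Erickson computed this number by a recursion in $d$ variables and later by an integral, and he asked for a closed form. We settle the question, taking ``closed form'' to mean a Liouvillian sequence: for fixed $d$ there is a closed form in $n$ if and only if $d\le3$, and for fixed $n$ there is a closed form in $d$ if and only if $n\le4$. We write down the closed forms whenever they exist. For all $n$ and $d$, we give a finite sum for $\cE(n,d)$, a recursion in the single variable $n$ of order at most $d(d-1)$, and an asymptotic formula whose relative error is $O(n^{-3/2})$ uniformly in $d$.
\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

We strengthen the main theorem of \cite{e21}, which computes the expected value $\cE(n,d)$ of the earth mover's distance among $d$ random distributions on $[n]$. The problem begins with Bourn and Willenbring \cite{bw}, who found a recursion in two variables for the case $d=2$. Frohmader and Volkmer \cite{fv} solved it in closed form. Erickson \cite[Theorem 7]{e21} extended the recursion to every $d$; his version has $d$ variables and passes through $\binom{n+d-1}{d}$ intermediate values. The best general result known to us is his later formula \cite[Theorem 4.2]{e25}, which expresses $\cE(n,d)$ as the integral of a polynomial. That paper leaves open the problem of turning the integral into a closed form. Here we determine exactly when this can be done, and we supply exact and asymptotic substitutes when it cannot.

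Section \ref{s:summary} recalls the integral formula, works a small example, and says what we mean by a closed form.

In Section \ref{s:explicit} we remove the integral, obtaining a finite sum for all $n$ and $d$ and product formulas for $n\le4$. The same computation proves the alternation between even and odd $d$ that was observed numerically in \cite{e21}.

In Section \ref{s:recursion} we replace the recursion in $d$ variables by a linear recursion in $n$ alone. This comes from a structural statement, Proposition \ref{key}, whose proof is postponed to Section \ref{s:proof}.

Section \ref{s:closed} contains our main result, Theorem \ref{main}: the sequence $n\mapsto\cE(n,d)$ has a closed form precisely for $d\le3$, and the sequence $d\mapsto\cE(n,d)$ has one precisely for $n\le4$. In particular, the formula of Frohmader and Volkmer has no analogue for any $d\ge4$, even if nested sums are allowed. The obstruction in both directions is the monodromy of a generating function.

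In Section \ref{s:asymp} we prove an asymptotic formula in $n$ which is uniform in $d$. The leading term for $d=2$ is in \cite{fv}; see also \cite{dfnw} for a limit law for pairs of Young diagrams, which is the discrete counterpart of that case.

Several of our tools are borrowed. We use the structure theory of Liouvillian sequences \cite{hs,reut,apz} and the computation of hypergeometric monodromy groups by Beukers and Heckman \cite{bh}. Monodromy was used by Garoufalidis \cite{gar} to exclude a different kind of formula for a sequence. The reductions in Section \ref{s:proof} are a form of creative telescoping \cite{pwz}. There we constrain a recursion by constructing another solution of it, an idea that appears in a different form in the work of Straub and Zudilin \cite{sz}.

\section{The expected EMD: summary and an example}
\label{s:summary}

Throughout, $n,d\ge2$, and we put
\[
m=n-1,\qquad k=\lfloor d/2\rfloor .
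\]
For $y\in\mathbb R^d$ with sorted coordinates $y_{(1)}\le\dots\le y_{(d)}$, the \textbf{cost} of $y$ is
\[
C(y)=\min_{x\in\mathbb R}\sum_{i=1}^d|y_i-x|=\sum_{i=1}^k\big(y_{(d+1-i)}-y_{(i)}\big).
\]
Given distributions $\mu_1,\dots,\mu_d$ on $[n]$, the number $\EMD_d(\mu_1,\dots,\mu_d)$ is the least mean cost of a distribution on $[n]^d$ having these marginals. We write $\cE(n,d)$ for its expected value when the $\mu_i$ are independent and uniform on the probability simplex. (This is $\cE_{(n^d)}$ in \cite{e21}. The letter $n$ in \cite{e25} is our $m$.)

The partial sum $X^i_j=\mu_i(1)+\dots+\mu_i(j)$ has the $\mathrm{Beta}(j,n-j)$ law. Its distribution function is
\[
F_j(z)=\sum_{i=j}^m\binom mi z^i(1-z)^{m-i},\qquad\text{with}\qquad F_j'(z)=j\binom mj z^{j-1}(1-z)^{m-j}.
\]
Let $Q_j$ be the inverse of $F_j$ on $[0,1]$, and note that $F_{n-j}(1-z)=1-F_j(z)$. By \cite[Proposition 3.6 and Theorem 4.2]{e25},
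\begin{equation}
\label{integral}
\cE(n,d)=\sum_{j=1}^m\E\,C(X_j^1,\dots,X_j^d)=\sum_{j=1}^m\int_0^1\phi_d(F_j(z))\,dz,
\end{equation}
where
\[
\phi_d(u)=\sum_{i=0}^d\min\{i,d-i\}\binom di u^i(1-u)^{d-i}.
\]

\begin{example}
Let $n=3$ and $d=4$. Then $\phi_4(u)=4u(1-u)+4u^2(1-u)^2$ and $F_2(z)=z^2$. The two terms of \eqref{integral} are equal by symmetry, so $\cE(3,4)=2\big(\frac8{15}+\frac{32}{315}\big)=\frac{80}{63}$. Dividing by the largest possible distance $km=4$ gives $0.3175$, the value tabulated in \cite{e21}.
\end{example}

We identify two complex sequences if they agree from some point on. A sequence is \textbf{P-recursive} if it satisfies a nontrivial homogeneous linear recursion with polynomial coefficients. A nonzero sequence is \textbf{hypergeometric} if the ratio of consecutive terms is a rational function of the index.

\begin{definition}[\cite{hs}]
The \textbf{Liouvillian sequences} form the smallest ring that contains the hypergeometric sequences and is closed under shifts, partial summation, and interlacing. We say that a sequence \textbf{has a closed form} if it is Liouvillian.
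\end{definition}

The question in \cite{e25} does not specify a class of formulas, so we have chosen a generous one. It contains the closed forms of \cite{pwz}, which are the finite sums of hypergeometric terms. It also allows harmonic numbers, indefinite sums nested to any depth, and separate formulas on residue classes. It does not in general allow a definite sum whose summand depends on the index of the sequence.

We will use the following facts, which are collected in \cite[Section 3]{apz}. Liouvillian sequences are P-recursive, and their subsequences along arithmetic progressions are Liouvillian. Moreover, by a theorem of Reutenauer \cite{reut} (see \cite[Theorems 2 and 3]{apz}), a Liouvillian sequence is an interlacing of sequences, each of which is annihilated by a product of first-order recursion operators with polynomial coefficients.

\section{Explicit formulas}
\label{s:explicit}

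\subsection{A finite sum}

We start with an elementary identity for $\phi_d$.

\begin{lemma}
\label{phi}
With $v=u(1-u)$, we have
\[
-\phi_d''(u)=dk\binom{2k}k v^{k-1}\qquad\text{and}\qquad\phi_d(u)=d\sum_{r=1}^k\frac1r\binom{2r-2}{r-1}v^r .
\]
\end{lemma}

\begin{proof}
Let $w(i)=\min\{i,d-i\}$. Then
\[
\phi_d''(u)=d(d-1)\sum_i\big(w(i+2)-2w(i+1)+w(i)\big)\binom{d-2}iu^i(1-u)^{d-2-i}.
\]
If $d=2k$, the only nonzero second difference is $-2$, at $i=k-1$. If $d=2k+1$, the nonzero ones equal $-1$, at $i=k-1$ and $i=k$. Both cases give the first formula. Since $(v^r)''=r(r-1)v^{r-2}-2r(2r-1)v^{r-1}$, the second derivative of the sum in the second formula telescopes to $\phi_d''$. Both sides of that formula vanish at $0$ and $1$, so they are equal.
\end{proof}

Thus $-\phi_d''/(2d)$ is the density of a random variable $V_k$ with the $\mathrm{Beta}(k,k)$ law. Put $g_j(z)=z(1-z)F_j'(z)$, so that $g_j'=(j-nz)F_j'$. Two integrations by parts give
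\[
n\int_0^1\phi_d(F_j)\,dz=\int_0^1(j-nz)\,\phi_d'(F_j)F_j'\,dz=-\int_0^1g_j\,\phi_d''(F_j)F_j'\,dz,
\]
and therefore
\begin{equation}
\label{beta}
\cE(n,d)=\frac{2d}n\sum_{j=1}^m\E\,g_j(Q_j(V_k)).
\end{equation}

\begin{prop}
\label{finite}
Let $A_j(t)=\big(\sum_{i<j}\binom mit^i\big)\big(\sum_{i\ge j}\binom mit^i\big)$. Then
\[
\cE(n,d)=\frac{dk\binom{2k}k}{n(2km+1)}\sum_{j=1}^mj^2\binom mj^2\sum_r\frac{[t^r]A_j(t)^{k-1}}{\binom{2km}{2j-1+r}},
\]
where $r$ runs over the exponents that occur in $A_j(t)^{k-1}$.
\end{prop}

\begin{proof}
We have $F_j(1-F_j)=(1-z)^{2m}A_j\big(\frac z{1-z}\big)$ and $g_jF_j'=j^2\binom mj^2z^{2j-1}(1-z)^{2m-2j+1}$. Hence $g_j\phi_d''(F_j)F_j'$ is an explicit combination of the polynomials $z^s(1-z)^{2km-s}$ with $s=2j-1+r$. The integral of such a polynomial is the reciprocal of $(2km+1)\binom{2km}s$.
\end{proof}

\subsection{Product formulas}

Equation \eqref{beta} shows that $\cE(n,d)/d$ depends on $d$ only through $k$:
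\begin{equation}
\label{parity}
\cE(n,2k+1)=\frac{2k+1}{2k}\,\cE(n,2k).
\end{equation}
(This also follows from the facet formula in \cite[Corollary 4.4]{e23}; the case $k=1$ is in \cite{e21}.) The result of \cite[Theorem 1]{fv} therefore reads
\begin{equation}
\label{smalld}
\cE(n,d)=\frac d2\cdot\frac{4^{n-1}(n-1)}{n\binom{2n}n}\qquad(d=2,3).
\end{equation}
In the other direction we have the following formulas.

\begin{prop}
\label{smalln}
For every $d\ge2$,
\begin{align*}
\cE(2,d)&=\frac{dk}{2(2k+1)},\qquad\qquad
\cE(3,d)=\frac{4d}3\left(1-\prod_{i=k+1}^{2k}\frac{2i}{2i+1}\right),\\
\cE(4,d)&=\frac{3d}2\left(1-\prod_{i=k+1}^{2k}\frac{3i}{3i+1}\right)+\frac{9d}{16}\left(1-\prod_{i=1}^k\frac{36i^2-9}{36i^2-1}\right).
\end{align*}
\end{prop}

\begin{proof}
Since $F_m(z)=z^m$, we have $g_m(Q_m(u))=m(u-u^{1+1/m})$. Also $\E V_k^{1+s}=\frac12\prod_{i=k+1}^{2k}\frac i{i+s}$. The term $j=m$ of \eqref{beta} is therefore
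\[
\frac{dm}n\left(1-\prod_{i=k+1}^{2k}\frac{mi}{mi+1}\right),
\]
and the term $j=1$ is the same by symmetry. This leaves only $n=4$, $j=2$. Substituting $z=\frac12+\sin\frac t3$, with $|t|\le\frac\pi2$, gives
\[
F_2=\tfrac12(1+\sin t),\qquad g_2=\tfrac38\big(3-4\cos\tfrac{2t}3+2\cos\tfrac{4t}3\big).
\]
When $F_2$ has the law of $V_k$, the density of $t$ is proportional to $\cos^{2k-1}t$. Integration by parts and induction on $k$ give
\[
\E\cos\alpha t=\cos\frac{\pi\alpha}2\prod_{i=1}^k\frac{(2i-1)^2}{(2i-1)^2-\alpha^2}.
\]
Let $P$ be the last product in the statement. For $\alpha=\frac23$ and $\alpha=\frac43$, the right side equals $\frac{6k+1}{4k+2}P$ and $\frac{6k-1}{4k+2}P$, respectively. Hence $\E g_2=\frac98(1-P)$, and the term is $\frac{9d}{16}(1-P)$.
\end{proof}

\subsection{Even and odd $d$}

The unit normalized expected value is $\widehat\cE(n,d)=\cE(n,d)/(km)$. The following pattern was noticed in \cite[Section 5.4]{e21}.

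\begin{corollary}
For all $n\ge2$ and $k\ge1$, we have $\widehat\cE(n,2k)<\widehat\cE(n,2k+1)>\widehat\cE(n,2k+2)$.
\end{corollary}

\begin{proof}
The first inequality follows from \eqref{parity}. The ratio of the densities of $V_{k+1}$ and $V_k$ is $\frac{2(2k+1)}ku(1-u)$, which is less than $\frac{2k+1}{2k}$ for $u\ne\frac12$. Since $g_j>0$ on $(0,1)$, the second inequality follows from \eqref{beta}.
\end{proof}

\section{A recursion in one variable}
\label{s:recursion}

By \eqref{parity}, it is enough to study the dependence on $n$ when $d$ is even. Fix an even $d$, and write $E(m)=\cE(m+1,d)$, with $E(0)=0$. Let $\sigma$ be the shift, $(\sigma u)(m)=u(m+1)$. We compare $E$ with the simpler sequences
\[
s_i(m)=\sum_{a+b=m}(ab)^ic_ac_b,\qquad\text{where}\quad c_a=\frac{(da)!}{(d^a\,a!)^d}.
\]
Let $\cV$ be the span of $s_0,\dots,s_{d-2}$ over $\C(m)$, and let $h$ be the hypergeometric sequence $h(m)=(d^m\,m!)^d/(dm+1)!$. The next proposition is proved in Section \ref{s:proof}.

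\begin{prop}
\label{key}
Let $d\ge2$ be even.
\begin{enumerate}
\item[(a)] The space $\cV$ is stable under $\sigma$.
\item[(b)] The shifts of $E$ span a space of dimension at most $d(d-1)$ over $\Q(m)$.
\item[(c)] There are an operator $L\in\Q(m)[\sigma]$ and $r_0,\dots,r_{d-2}\in\Q(m)$, not all zero, such that
\[
LE=h\sum_{i=0}^{d-2}r_is_i.
\]
\end{enumerate}
\end{prop}

Part (b) gives the promised recursion.

\begin{corollary}
\label{rec}
For each $d\ge2$, the sequence $n\mapsto\cE(n,d)$ satisfies a linear recursion of order at most $2k(2k-1)$ with coefficients in $\Q[n]$. In particular, for fixed $d$, its first $n$ terms can be computed in $O(n)$ arithmetic operations.
\end{corollary}

The content of part (c) lies in the words ``not all zero.'' They will let us show that a closed form for $E$ would produce one for a nonzero element of $\cV$.

\section{Existence of closed forms}
\label{s:closed}

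\subsection{A monodromy test}

Let $u$ be a P-recursive sequence whose generating function $y(x)=\sum u(m)x^m$ converges near $0$. Then $y$ satisfies a linear differential equation with polynomial coefficients, so it continues analytically along all paths avoiding some finite set $\Sigma\ni0$. Its continuations to a base point span a finite-dimensional representation $M(y)$ of $\pi_1(\C\setminus\Sigma)$. We enlarge $\Sigma$ whenever convenient, and we write $\theta=x\frac d{dx}$.

\begin{lemma}
\label{test}
Let $T$ be a simple loop around one nonzero point of $\Sigma$. Suppose that $T-1$ has rank $\varrho$ on some irreducible subquotient of $M(y)$. Then every recursion for $u$ with polynomial coefficients has order at least $\varrho$. If $\varrho\ge2$, then $u$ is not Liouvillian.
\end{lemma}

\begin{proof}
We use Perron's theorem \cite{perron}: if a linear differential operator of order $\nu$ has holomorphic coefficients near $x_0$, and its leading coefficient vanishes to order $N$ there, then it has at least $\nu-N$ independent solutions holomorphic at $x_0$. For a loop $T$ around $x_0$, it follows that $\rank(T-1)\le N$ on the solution space and on all its subquotients.

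A recursion of order $N$ says that some nonzero operator $\sum_{i=0}^Nx^i\alpha_i(\theta)$, with polynomials $\alpha_i$, sends $y$ to a polynomial. Composing on the left with a polynomial in $\theta$, we get an operator of the same form that annihilates $y$. Its leading coefficient has at most $N$ nonzero roots, counted with multiplicity. Hence $\varrho\le N$.

Now suppose that $u$ is Liouvillian. By Reutenauer's theorem, $y=\sum_{i=0}^{q-1}x^iy_i(x^q)$, where the coefficient sequence of each $y_i$ is annihilated by a product of first-order operators. Modulo Laurent polynomials, such a first-order operator acts on generating functions as $x^{-1}(\alpha(\theta)+x\beta(\theta))$. Move the powers $x^{-1}$ to the left and remove the Laurent polynomial as before. We find that $x^iy_i(x^q)$ is annihilated by a product of nonzero operators of the form $\alpha(\theta)+x^q\beta(\theta)$. The nonzero roots of the leading coefficient of each such factor are simple.

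For any two operators, $\ker(D_1D_2)/\ker D_2$ embeds equivariantly in $\ker D_1$. By the Jordan--H\"older theorem, every irreducible subquotient of $M(y)$ is therefore a subquotient of the solution space of a single factor. Hence $\varrho\le1$.
\end{proof}

\subsection{Fixed $d$}

Let $d\ge4$ be even. The generating function of $s_i$ is $(\theta^if)^2$, where
\[
f(x)=\sum_{a\ge0}c_ax^a={}_{d-1}F_{d-2}\big(\tfrac1d,\dots,\tfrac{d-1}d;\,1,\dots,1;\,x\big).
\]
This is the hypergeometric series of the Dwork family. It lies in the solution space $\cS$ of $\theta^{d-1}-x\prod_{i=1}^{d-1}(\theta+\frac id)$, which has dimension $d-1$. We need three facts from \cite{bh}; see also \cite{katz}.
\begin{itemize}
\item The monodromy $T_0$ at $0$ is a single unipotent Jordan block, with fixed line $\C f$.
\item The exponents at $1$ are $0,1,\dots,d-3$ and $\frac{d-3}2$. The monodromy $T_1$ at $1$ is a reflection: it fixes a hyperplane and has the eigenvalue $-1$.
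\item The monodromy group is Zariski dense in the orthogonal group of a nondegenerate quadratic form on $\cS$.
\end{itemize}
The last fact is \cite[Theorem 6.5]{bh}. That theorem applies because the parameters are self-dual, $\det T_1=-1$, and the group is irreducible and contains a regular unipotent element (so it is primitive and projectively infinite).

\begin{lemma}
\label{sym}
Let $u=\sum_{i=0}^{d-2}r_is_i$ with polynomials $r_i$. If $u\ne0$, then $u$ is not Liouvillian, and every recursion for $u$ has order at least $d-2$.
\end{lemma}

\begin{proof}
Under the orthogonal group, $\Sym^2\cS$ is the sum of a trivial representation and the traceless part $\cS_2$. The latter is irreducible, and by density it stays irreducible under the monodromy group. The vector $f$ lies in both the kernel and the image of $T_0-1$, which are orthogonal to each other. So $f$ is isotropic, and $f\otimes f\in\cS_2$.

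The map $y_1\otimes y_2\mapsto\sum_ir_i(\theta)(\theta^iy_1\cdot\theta^iy_2)$ commutes with analytic continuation. It sends $f\otimes f$ to the generating function $y\ne0$ of $u$, so $M(y)\cong\cS_2$. The $(-1)$-eigenspace of $T_1$ in $\Sym^2\cS$ has dimension $d-2\ge2$ and lies in $\cS_2$. Now apply Lemma \ref{test}.
\end{proof}

\begin{lemma}
\label{indep}
The sequences $s_0,\dots,s_{d-2}$ are linearly independent over $\C(m)$.
\end{lemma}

\begin{proof}
Let $\cV_0$ be the span of the shifts of $s_0$. Then $\cV_0\subseteq\cV$ by Proposition \ref{key}(a), and $\dim\cV_0\ge d-2$ by Lemma \ref{sym}. It suffices to show that $s_{d-2}\notin\cV_0$. Otherwise there would be polynomials $r\ne0$ and $r_j$ such that
\begin{equation}
\label{relation}
r(\theta)(\theta^{d-2}f)^2-\sum_jr_j(\theta)\big(x^{-j}f^2\big)\in\C[x,x^{-1}].
\end{equation}
Near $x=1$, write $f=f_0+(1-x)^{(d-3)/2}f_1$ with $f_0,f_1$ holomorphic. Since $\cS$ is irreducible and $T_0f=f$, we have $T_1f\ne f$, and so $f_1(1)\ne0$. Take $T_1$-invariant parts in \eqref{relation}. The invariant part of $f^2$ is $f_0^2+(1-x)^{d-3}f_1^2$, which is holomorphic at $1$. The invariant part of $(\theta^{d-2}f)^2$ has a pole of order $2(d-2)-(d-3)=d-1$, and $r(\theta)$ cannot remove this pole. This is a contradiction.
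\end{proof}

\begin{prop}
\label{fixedd}
For even $d\ge4$, the sequence $E$ is not Liouvillian, and every recursion for it has order at least $d-2$.
\end{prop}

\begin{proof}
Clear denominators in Proposition \ref{key}(c), so that the $r_i$ are polynomials, and let $u=LE/h$. By Lemma \ref{indep} we have $u\ne0$, so Lemma \ref{sym} applies. If $E$ were Liouvillian, then $u$ would be too. If $E$ satisfied a recursion of order $N$, then the shifts of $LE$, and hence those of $u$, would span a space of dimension at most $N$ over $\C(m)$. Thus $N\ge d-2$.
\end{proof}

\subsection{Fixed $n$}

In this direction the monodromy comes from the roots of the polynomials $F_j(z)-u$.

\begin{prop}
\label{fixedn}
For $n\ge5$, the sequence $d\mapsto\cE(n,d)$ is not Liouvillian.
\end{prop}

\begin{proof}
Suppose that it is, and put $S_k=\sum_j\int_0^1(4F_j(1-F_j))^k\,dz$. By Lemma \ref{phi},
\[
\frac{\cE(n,2k)}{2k}-\frac{\cE(n,2k-2)}{2k-2}=\frac1{k\,4^k}\binom{2k-2}{k-1}S_k\qquad(k\ge2),
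\]
so $S_k$ is Liouvillian as well. Let $Q=Q_1+\dots+Q_m$, and note that $Q(1-u)=m-Q(u)$. Substituting $u=F_j(z)$ and then $v=4u(1-u)$, we obtain
\[
y(x):=\sum_{k\ge0}S_kx^k=\int_0^1\frac{\rho(v)\,dv}{1-xv},\qquad\rho(v)=2\frac d{dv}\,Q\Big(\frac{1-\sqrt{1-v}}2\Big).
\]
The continuations of $y$ to a point $x>1$ from above and from below differ by $\pm2\pi i\,\rho(1/x)/x$. Hence $M(y)$ contains a copy of the span of the branches of the algebraic function $\rho$.

The roots of $F_j(z)=u$ are branched only over $0$, $1$, and $\infty$. Let $W_j$ be the span of their germs at $u=\frac12$, taken modulo constants. The group $\Pi=\pi_1(\C\setminus\{0,1\},\frac12)$ acts on $W_j$ through a finite quotient. The substitution $\tau\colon u\mapsto1-u$ exchanges $W_j$ and $W_{n-j}$. Lifting loops through the double cover $v=4u(1-u)$ identifies the span of the branches of $\rho$ with the module $W$ generated by $Q$ under $\Pi$ and $\tau$. The monodromy group acts as the group generated by $\Pi$ and $\tau$, and the loop around $x=v=1$ acts as $\tau$.

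The $m$ roots of $F_j(z)=u$ are permuted transitively and have constant sum, so $\dim W_j\le m-1$. A loop around $0$ acts on them as a $j$-cycle, and a loop around $1$ as an $(n-j)$-cycle. For $j=2$ the group is transitive and contains an $(m-1)$-cycle, so it is doubly transitive. Hence $W_2$ is irreducible of dimension $m-1$.

The loop around $0$ has order exactly $j$ on $W_j$, because two distinct roots that both tend to $0$ cannot differ by a constant. Together with the dimension bound, this shows that no $W_j$ with $j\ne2$ has a constituent isomorphic to $W_2$. The projection onto the $W_2$-isotypic component thus sends $Q$ to $Q_2$. It follows that $W$ contains $W_2$ and $\tau W_2=W_{n-2}$.

As $n-2\ne2$, these two irreducible $\Pi$-modules are not isomorphic. So $W_2\oplus W_{n-2}$ is irreducible under $\Pi$ and $\tau$ together. On this space $\tau-1$ has rank $m-1\ge3$, contradicting Lemma \ref{test}.
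\end{proof}

\subsection{The classification}

The right side of \eqref{smalld} is hypergeometric in $n$. Each formula in Proposition \ref{smalln} is, for either parity of $d$, a sum of hypergeometric terms in $k$. Combining these observations with \eqref{parity}, Corollary \ref{rec}, and Propositions \ref{fixedd} and \ref{fixedn}, we arrive at our main theorem.

\begin{theorem}
\label{main}
Let $\cE(n,d)$ be the expected value of $\EMD_d$ on $d$ independent, uniformly random distributions on $[n]$.
\begin{enumerate}
\item For fixed $d\ge2$, the sequence $n\mapsto\cE(n,d)$ is P-recursive, and the least order of a recursion lies between $2k-2$ and $2k(2k-1)$, where $k=\lfloor d/2\rfloor$. It has a closed form if and only if $d\le3$, in which case it is given by \eqref{smalld}.
\item For fixed $n\ge2$, the sequence $d\mapsto\cE(n,d)$ has a closed form if and only if $n\le4$, in which case it is given by Proposition \ref{smalln}.
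\end{enumerate}
\end{theorem}

\section{Asymptotics, uniformly in $d$}
\label{s:asymp}

Although no exact closed form exists in general, $n$ and $d$ separate in the asymptotics. Let $Z_1,\dots,Z_d$ be independent standard normal variables, and put
\[
\gamma_1=\E\,C(Z_1,\dots,Z_d),\qquad\gamma_3=\E\,C(Z_1^3,\dots,Z_d^3).
\]
These numbers depend only on $d$, and both are $O(d)$. With $\Phi$ the normal distribution function, $\gamma_1=\int_{\mathbb R}\phi_d(\Phi(x))\,dx$. By Lemma \ref{phi}, the ratio $\gamma_1/d$ is at least its value $1/\sqrt\pi$ at $d=2$. The relative error below is therefore $O(n^{-3/2})$, uniformly in $d$.

\begin{theorem}
\label{asymp}
For all $n,d\ge2$, with an absolute implied constant,
\[
\cE(n,d)=\frac{\pi\sqrt n}8\left(\gamma_1-\frac{19\gamma_1+5\gamma_3}{36n}\right)+O\Big(\frac dn\Big).
\]
\end{theorem}

\begin{proof}
We make the Cornish--Fisher expansion \cite{cf} of each $X_j^i$ uniform in $j$. Fix $j$, and put
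\[
N=\frac{j(n-j)}n,\qquad\epsilon=\frac{n-2j}{n\sqrt N},\qquad\delta=\frac1n,\qquad Y_i=\frac{nX^i_j-j}{\sqrt N}.
\]
Then $N\ge\frac12$ and $\epsilon^2+4\delta=1/N$. Let $Y=Y_1$, and let $\kappa(y)=1+\epsilon y-\delta y^2$. The identity $g_j'=(j-nz)F_j'$ says that the density $\rho$ of $Y$ satisfies $(\kappa\rho)'=-y\rho$ on its support $\{\kappa\ge0\}$. Integration by parts gives $\E Y=0$ and $(1+r\delta)\E Y^{r+1}=r\E Y^{r-1}+r\epsilon\,\E Y^r$. So each moment of $Y$ is bounded independently of $n$ and $j$.

Give $\epsilon$ weight $1$ and $\delta$ weight $2$. We look for $w=1+w_1+w_2+w_3$, with $w_i\in\Q[x,\epsilon,\delta]$ of weight $i$, such that $R=xw-w'$ satisfies $wR'=\kappa(R)$ up to terms of weight at least $4$. In weight $i$, this prescribes $2w_i+xw_i'-w_i''$ in terms of the earlier $w$'s. That operator is invertible on polynomials and preserves parity, so $w_i$ exists and has the parity of $i$ as a function of $x$. We find $w_1=\epsilon x/3$ and $w_2=\epsilon^2(x^2-5)/36-\delta(x^2+1)/4$. Consequently
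\begin{equation}
\label{R}
R(x)=x+\epsilon^2\,\frac{x^3-7x}{36}-\delta\,\frac{x^3-x}4+(\text{an even polynomial in }x).
\end{equation}

Let $c>0$ be a small absolute constant, let $N$ be large, and let $I=[-N^c,N^c]$. On $I$, the functions $w$, $R'$, and $\kappa(R)$ lie in $[\frac12,2]$. With $\varphi=\Phi'$, we have
\[
\frac d{dx}\log\frac{\kappa(R)\rho(R)}{w\varphi}=\frac Rw\left(1-\frac{wR'}{\kappa(R)}\right).
\]
The last factor is $O(N^{-2})$ times a fixed power of $1+|x|$. If $c$ is small enough, it follows that
\[
\rho(R(x))R'(x)=\lambda\,\varphi(x)\big(1+O(N^{-15/8})\big)\qquad(x\in I)
\]
for some constant $\lambda$. By the moment bounds, the events $Y\notin R(I)$ and $Z_1\notin I$ have probability $O(N^{-2})$. Integrating over $I$ shows that $\lambda=1+O(N^{-15/8})$.

Let $\bar R$ be the nondecreasing continuous function that equals $R$ on $I$ and is constant on each side of $I$. We have shown that the laws of $Y$ and $\bar R(Z_1)$ are within $O(N^{-15/8})$ in total variation. Couple them optimally. H\"older's inequality with fifteenth moments then gives $\E|Y-\bar R(Z_1)|=O(N^{-7/4})$. Since $C$ is $1$-Lipschitz for the $\ell^1$ norm and $\bar R$ is nondecreasing,
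\[
\E\,C(Y_1,\dots,Y_d)=\Lambda(\bar R)+O(dN^{-7/4}),\quad\text{where}\quad\Lambda(P)=\sum_{i=1}^k\E\big[P(Z_{(d+1-i)})-P(Z_{(i)})\big].
\]
The functional $\Lambda$ is linear, vanishes on even functions, and satisfies $|\Lambda(P)|\le d\,\E|P(Z_1)|$. Thus $\Lambda(\bar R)=\Lambda(R)+O(dN^{-2})$, and \eqref{R} yields
\[
\E\,C(Y_1,\dots,Y_d)=\gamma_1+\epsilon^2\,\frac{\gamma_3-7\gamma_1}{36}-\delta\,\frac{\gamma_3-\gamma_1}4+O(dN^{-7/4}).
\]
This estimate also holds when $N$ is bounded, since every term is then $O(d)$.

By \eqref{integral}, it remains to multiply by $\sqrt N/n$ and sum over $j$. Comparison with integrals gives
\[
\sum_jN^{1/2}=\frac\pi8n^{3/2}+O(1),\qquad\sum_jN^{-1/2}=\pi\sqrt n+O(1),\qquad\sum_jN^{-5/4}=O(1).
\]
In particular $\sum_j\sqrt N\epsilon^2=\frac\pi2\sqrt n+O(1)$, and the theorem follows.
\end{proof}

\begin{remark}
For $d=2$ we have $\gamma_1=2/\sqrt\pi$ and $\gamma_3=5/\sqrt\pi$. The main term becomes $\frac{\sqrt{\pi n}}4\big(1-\frac7{8n}\big)$, in agreement with Stirling's formula applied to \eqref{smalld}.
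\end{remark}

\section{Proof of Proposition \ref{key}}
\label{s:proof}

Let $d$ be even. We will extend $E$ from $\N=\{0,1,2,\dots\}$ to the set
\[
\mathsf M=\N\cup\big(-\tfrac1d+\Z\big)
\]
in such a way that all our reductions remain valid. The values on the second part of $\mathsf M$ have no probabilistic meaning. They serve only to show that the $r_i$ in part (c) cannot all vanish.

We write $(x)_r=x(x+1)\cdots(x+r-1)$. We will use the classical expansion \cite[Section 5.11(iii)]{dlmf}
\begin{equation}
\label{gamma}
\frac{\Gamma(x+\frac12+\beta)}{\Gamma(x+\frac12-\beta)}\sim x^{2\beta}\left(1+\frac{\beta(1-4\beta^2)}{12x^2}+\cdots\right)\qquad(x\to+\infty),
\end{equation}
in which the series contains only even powers of $1/x$.

\subsection{Two kinds of sum}

For $m\in\mathsf M$ and $a\in\Z$, put $b=m-a$ and
\[
p_{m,a}=\binom maz^a(1-z)^b,\qquad G_{m,a}=\sum_{i<a}p_{m,i},
\]
where $\binom ma=0$ for $a<0$. The following identities are immediate from Pascal's rule and differentiation:
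\begin{align}
z(1-z)\partial_zp_{m,a}&=(a-mz)p_{m,a},& z\partial_zG_{m,a}&=-ap_{m,a},\label{idz}\\
(a+1)(1-z)p_{m,a+1}&=bz\,p_{m,a},& G_{m,a+1}&=G_{m,a}+p_{m,a},\label{ida}\\
(a+1)p_{m+1,a+1}&=(m+1)z\,p_{m,a},& G_{m+1,a+1}&=G_{m,a}+(1-z)p_{m,a},\label{idm1}\\
(b+1)p_{m+1,a}&=(m+1)(1-z)p_{m,a},& (b+1)(G_{m+1,a}-G_{m,a})&=-a(1-z)p_{m,a}.\label{idm2}
\end{align}
Let $\psi=\phi_d$ if $m\in\N$, and let $\psi(u)=u^d$ otherwise. In both cases $\psi$ has degree exactly $d$. For $e\ge0$, define
\[
H^e_{m,a}=(p_{m,a})^e\,\psi^{(e)}(G_{m,a}),
\]
so that $H^e=0$ for $e>d$. Let $X_a(z)$ be a linear combination of the $H^e_{m,a}$ whose coefficients are polynomials in $a$ and $z$. We define a number $\langle X\rangle$ as follows.

If $m\in\N$, then $X_a=0$ unless $0\le a\le m$, because $\psi(0)=\psi(1)=0$. We put
\[
\langle X\rangle=\sum_a\int_0^1X_a(z)\,dz.
\]

If $m\notin\N$, then $X_a$ is a rational function of $z$, because $dm\in\Z$. We take the coefficient of $z^{-1}$ in its expansion at $z=\infty$. We then expand the result asymptotically as $a\to+\infty$, and let $\langle X\rangle$ be the coefficient of $a^{-1}$.

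To see that the second definition makes sense, factor $(-1)^a\binom ma(1-z)^m$ out of $p_{m,a}$ and $G_{m,a}$, for $a\ge0$. What remains is $(1-1/z)^{-a}$ and a power series $\widetilde G$ in $1/z$, respectively. By \eqref{idz},
\[
z\widetilde G'+m(1-1/z)^{-1}\widetilde G=-a(1-1/z)^{-a}.
\]
Since $m\notin\Z$, this determines the coefficients of $\widetilde G$ recursively as polynomials in $a$. The coefficient of $z^{-1}$ in $X_a$ is therefore $\binom ma^d$ times a polynomial in $a$. As $d$ is even and $dm\in\Z$, \eqref{gamma} shows that it has an expansion in decreasing integer powers of $a$.

In both cases $\langle\,\cdot\,\rangle$ is linear, and
\begin{equation}
\label{rules}
\langle X_{a+1}\rangle=\langle X_a\rangle,\qquad\big\langle\partial_z\big(z(1-z)X_a\big)\big\rangle=0.
\end{equation}
For $m\in\N$ we have $\langle H^0_{m,a}\rangle=E(m)$, by \eqref{integral} and the symmetry $\phi_d(u)=\phi_d(1-u)$. We use this equation to define $E$ on all of $\mathsf M$.

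\begin{lemma}
\label{start}
We have $E(-\frac1d)\ne0$, and $E(-\frac1d-i)=0$ for all integers $i\ge1$.
\end{lemma}

\begin{proof}
Since $\sum_{i<a}(-1)^i\binom mi=(-1)^{a-1}\binom{m-1}{a-1}$, we have
\[
(G_{m,a})^d=(1-z)^{dm}\left(\binom{m-1}{a-1}^d+O(1/z)\right).
\]
If $dm<-1$, there is no term in $z^{-1}$. If $dm=-1$, put $x=a-\frac12+\frac1{2d}$. By \eqref{gamma} with $\beta=\frac1{2d}$, the coefficient of $z^{-1}$ is
\[
-\left(\frac{\Gamma(a+\frac1d)}{\Gamma(1+\frac1d)\Gamma(a)}\right)^d=-\frac1{\Gamma(1+\frac1d)^d}\left(x+\frac{1-d^{-2}}{24x}+O(x^{-3})\right).
\]
The coefficient of $a^{-1}$ here is nonzero.
\end{proof}

\subsection{Reduction}

Let $\cR$ be the ring obtained from $\Q[m]$ by inverting $em+i$ for all integers $1\le e<d$ and $i\ge1$. It is Noetherian and stable under $m\mapsto m+1$. Because $e=d$ is excluded, its elements have no poles on $\mathsf M$.

Let $U_e$ be the $\cR$-module of functions on $\mathsf M$ spanned by the functions $m\mapsto\langle a^iz^lH^{e'}_{m,a}\rangle$, for $i,l\ge0$ and $e'\ge e$. Thus $E\in U_0\supseteq U_1\supseteq\dots\supseteq U_d$.

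\begin{lemma}
\label{shift}
Each $U_e$ is stable under $\sigma$.
\end{lemma}

\begin{proof}
Consider $\langle PH^e_{m+1,a}\rangle$ with $P\in\cR[a,z]$. Since $a+(b+1)=m+1$ is a unit in $\cR$, we can write $P=a^dP_1+(b+1)^dP_2$ with $P_1,P_2\in\cR[a,z]$. In the first term, replace $a$ by $a+1$, as \eqref{rules} permits. By \eqref{idm1}, \eqref{idm2}, and Taylor's formula,
\begin{align*}
(a+1)^dH^e_{m+1,a+1}&=(a+1)^{d-e}(m+1)^ez^e\sum_{r=0}^{d-e}\frac{(1-z)^r}{r!}H^{e+r}_{m,a},\\
(b+1)^dH^e_{m+1,a}&=(m+1)^e\sum_{r=0}^{d-e}\frac{(-a)^r(1-z)^{e+r}(b+1)^{d-e-r}}{r!}H^{e+r}_{m,a}.
\end{align*}
Both terms therefore lie in $U_e$.
\end{proof}

\begin{lemma}
\label{lower}
The $\cR$-module $U_0/U_d$ is generated by $(d-1)^2$ elements.
\end{lemma}

\begin{proof}
Fix $0\le e<d$, write $H^e=H^e_{m,a}$, and let $\equiv$ denote congruence modulo $U_{e+1}$. By \eqref{idz},
\[
\partial_z\big(z^{r+1}(1-z)^{s+1}H^e\big)=z^r(1-z)^s\Big(\big[(ea+r+1)(1-z)-(eb+s+1)z\big]H^e-a(1-z)H^{e+1}\Big).
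\]
The bracket equals both $(ea+r+1)-(em+r+s+2)z$ and $(em+r+s+2)(1-z)-(eb+s+1)$. By \eqref{rules} and induction on $r+s$, every $P\in\cR[a]$ satisfies
\begin{equation}
\label{zred}
(em+2)_{r+s}\big\langle Pz^r(1-z)^sH^e\big\rangle\equiv\big\langle(ea+1)_r(eb+1)_sPH^e\big\rangle.
\end{equation}
The factor on the left is a unit in $\cR$. Hence $U_e/U_{e+1}$ is generated by the $\langle a^iH^e\rangle$.

Next, \eqref{ida} and Taylor's formula give $(a+1)^e(1-z)^eH^e_{m,a+1}=b^ez^e\sum_rH^{e+r}_{m,a}/r!$. Multiply by $(a+1)^i$, and apply \eqref{rules} and \eqref{zred}. We obtain
\[
\Big\langle\big[(a+1)^i\,b^e(ea+1)_e-a^i\,a^e(eb+1)_e\big]H^e\Big\rangle\equiv0\qquad(i\ge0).
\]
For $e=0$, the brackets span all polynomials in $a$, so $U_0=U_1$. For $e\ge1$, the bracket has degree $i+2e-1$ in $a$, with leading coefficient $(-e)^e(i+e+1)$, a nonzero rational number. So $U_e/U_{e+1}$ is generated by the $2e-1$ elements $\langle a^iH^e\rangle$ with $i\le2e-2$. Finally, $\sum_{e=1}^{d-1}(2e-1)=(d-1)^2$.
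\end{proof}

For $e=d$, the factor in \eqref{zred} can vanish on $\mathsf M$, so we compute directly. Let $\{\,\cdot\,\}$ denote the operation in $a$ alone: summation if $m\in\N$, and extraction of the coefficient of $a^{-1}$ otherwise. Define
\[
t_a=\binom ma^d(da)!\,(db)!\quad(m\in\N),\qquad\qquad t_a=-\binom ma^d\frac{(da)!}{\Gamma(-db)}\quad(m\notin\N).
\]
In the first case $t_a=0$ unless $0\le a\le m$. In the second we only consider large $a$.

\begin{lemma}
\label{top}
Every element of $U_d$ can be written, on all of $\mathsf M$, as
\[
\frac{\psi^{(d)}}{\Gamma(dm+l+2)}\sum_{i=0}^{d-2}\tilde r_i(m)\,\big\{(ab)^it_a\big\}
\]
for some integer $l\ge0$ and some $\tilde r_i\in\cR$.
\end{lemma}

\begin{proof}
We have $H^d=\psi^{(d)}(p_{m,a})^d$, where $\psi^{(d)}$ is a nonzero constant. The operation in $z$ sends $z^r(p_{m,a})^d$ to
\[
\frac{(da+1)_r}{\Gamma(dm+r+2)}\,t_a.
\]
For $m\in\N$ this is the beta integral. For $m\notin\N$, the coefficient of $z^{-1}$ at infinity in $z^{da+r}(1-z)^{db}$ is the residue at $z=1$, which is $-\binom{da+r}{-db-1}$ because $db$ is a negative odd integer. For $r\le l$ we have $1/\Gamma(dm+r+2)=(dm+r+2)_{l-r}/\Gamma(dm+l+2)$. So every element of $U_d$ equals $\psi^{(d)}\{Pt_a\}/\Gamma(dm+l+2)$ for some $l$ and some $P\in\cR[a]$.

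In both cases $B(a+1)t_{a+1}=A(a)t_a$, where
\[
A(a)=b^{d-1}(da+1)_{d-1},\qquad B(a)=a^{d-1}(db+1)_{d-1}.
\]
Hence $\big\{\big[(a+1)^iA(a)-a^iB(a)\big]t_a\big\}=0$ for all $i\ge0$. The bracket has degree $i+2d-3$ in $a$, with leading coefficient $(-d)^{d-1}(i+d-1)$. We may therefore assume that $\deg P\le2d-4$.

Put $x=a-\frac m2$. We claim that the part of $P$ that is odd in $x$ contributes nothing. For $m\in\N$, this follows from the symmetry $a\leftrightarrow b$. For $m\notin\N$, apply \eqref{gamma} to $\Gamma(a-m)/\Gamma(a+1)$ with $\beta=-\frac{m+1}2$, and to $(da)!/\Gamma(-db)$ with argument $dx$ and $\beta=\frac{dm+1}2$. We find that $t_a$ is asymptotically $x^{1-d}$ times a series in $x^{-2}$. Its product with an odd polynomial has only even powers of $x$, and so has no term in $a^{-1}$. This proves the claim. Since $ab=\frac{m^2}4-x^2$, the even part of $P$ is a polynomial in $ab$ of degree at most $d-2$.
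\end{proof}

\subsection{Conclusion}

We can now assemble the three parts.

\begin{proof}[Proof of Proposition \ref{key}]
For $m\in\N$ we have $t_a=(d^m\,m!)^dc_ac_b$. The expression in Lemma \ref{top} then becomes
\begin{equation}
\label{onN}
h(m)\sum_{i=0}^{d-2}\frac{\psi^{(d)}\,\tilde r_i(m)}{(dm+2)_l}\,s_i(m).
\end{equation}
Conversely, $\langle(ab)^iH^d\rangle=\psi^{(d)}hs_i$ on $\N$. So the restrictions to $\N$ of the elements of $U_d$ span $h\cV$ over $\C(m)$. Since $h$ is hypergeometric, Lemma \ref{shift} gives (a).

By Lemma \ref{lower} and \eqref{onN}, the restrictions to $\N$ of the elements of $U_0$ span a space of dimension at most $(d-1)^2+(d-1)$ over $\Q(m)$. This space contains every $\sigma^iE$, by Lemma \ref{shift}. This gives (b).

For (c), note that $U_0/U_d$ is a Noetherian $\cR$-module. The submodules generated by $E,\sigma E,\dots,\sigma^iE$ must stabilize as $i$ grows. Hence there is a \emph{monic} operator
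\[
L=\sigma^N+\ell_{N-1}\sigma^{N-1}+\dots+\ell_0,\qquad\ell_i\in\cR,
\]
such that $LE\in U_d$. The $\ell_i$ have no poles on $\mathsf M$, so Lemma \ref{start} gives
\[
(LE)\big(-\tfrac1d-N\big)=E\big(-\tfrac1d\big)\ne0.
\]
Therefore, when we write $LE$ as in Lemma \ref{top}, the rational functions $\tilde r_i$ are not all zero. Restricting to $\N$ and using \eqref{onN}, we obtain (c).
\end{proof}

\begin{thebibliography}{99}

\bibitem{apz} S.~A. Abramov, M.~Petkov\v sek, and H.~Zakraj\v sek, \emph{Convolutions of Liouvillian sequences}, arXiv:1803.08747.

\bibitem{bh} F.~Beukers and G.~Heckman, \emph{Monodromy for the hypergeometric function ${}_nF_{n-1}$}, Invent. Math. \textbf{95} (1989), 325--354.

\bibitem{bw} R.~Bourn and J.~F. Willenbring, \emph{Expected value of the one-dimensional earth mover's distance}, Algebr. Stat. \textbf{11} (2020); arXiv:1903.03673.

\bibitem{cf} E.~A. Cornish and R.~A. Fisher, \emph{Moments and cumulants in the specification of distributions}, Rev. Inst. Internat. Statist. \textbf{5} (1938), 307--320.

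\bibitem{dfnw} C.~Defant, V.~F\'eray, P.~Nadeau, and N.~Williams, \emph{Wiener indices of minuscule lattices}, arXiv:2304.06113.

\bibitem{e21} W.~Q. Erickson, \emph{A generalization for the expected value of the earth mover's distance}, Algebr. Stat. \textbf{12} (2021), 139--166; arXiv:2009.12723.

\bibitem{e23} W.~Q. Erickson, \emph{A Cayley--Menger formula for the earth mover's simplex}, arXiv:2306.12030.

\bibitem{e25} W.~Q. Erickson, \emph{Expected value and a Cayley--Menger-type formula for the generalized earth mover's distance}, Algebr. Stat. \textbf{16} (2025), 55--75; arXiv:2406.07972.

\bibitem{fv} A.~Frohmader and H.~Volkmer, \emph{1-Wasserstein distance on the standard simplex}, Algebr. Stat. \textbf{12} (2021); arXiv:1912.04945.

\bibitem{gar} S.~Garoufalidis, \emph{$G$-functions and multisum versus holonomic sequences}, arXiv:0708.4354.

\bibitem{hs} P.~A. Hendriks and M.~F. Singer, \emph{Solving difference equations in finite terms}, J. Symbolic Comput. \textbf{27} (1999), 239--259.

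\bibitem{katz} N.~M. Katz, \emph{Another look at the Dwork family}, in Algebra, Arithmetic, and Geometry, Vol.~II, Progr. Math. \textbf{270}, Birkh\"auser, 2009.

\bibitem{dlmf} \emph{NIST Digital Library of Mathematical Functions}, Chapter 5.

\bibitem{perron} O.~Perron, \emph{\"Uber diejenigen Integrale linearer Differentialgleichungen, welche sich an einer Unbestimmtheitsstelle bestimmt verhalten}, Math. Ann. \textbf{70} (1911), 1--32.

\bibitem{pwz} M.~Petkov\v sek, H.~S. Wilf, and D.~Zeilberger, \emph{$A=B$}, A K Peters, 1996.

\bibitem{reut} C.~Reutenauer, \emph{On a matrix representation for polynomially recursive sequences}, Electron. J. Combin. \textbf{19} (2012), no.~3, P36.

\bibitem{sz} A.~Straub and W.~Zudilin, \emph{Sums of powers of binomials, their Ap\'ery limits, and Franel's suspicions}, arXiv:2112.09576.

\end{thebibliography}

\end{document}
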